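\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{A Short Proof of the Query Bound for Greedy $k$-Center
from Distance Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the \textit{$k$-center problem} under \textit{Dimension
Sampling}, in which a query reveals one coordinate of the squared
distance between two points. Jali, Karamchandani and Moharir showed that
their algorithm DS-UCB finds the greedy $2$-approximation with high
probability, using a number of queries controlled by gaps between the
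distances. Their proof rests on a finite-time law of the iterated
logarithm, a lemma that inverts the confidence radius, and two
elimination criteria. We give a short proof, for the same algorithm and
the same radius, whose only outside ingredient is Hoeffding's maximal
inequality. The whole cost of a pair of points is read off from the last
round in which that pair is queried. The resulting bound has explicit
constants and is slightly stronger than the original.
\end{abstract}

\section{Introduction}
The $k$-center problem asks for $k$ out of $n$ given points such that
every point is close to a chosen one. The greedy algorithm of Gonzalez
\cite{Gonzalez} repeatedly adds the point farthest from those already
chosen, and comes within a factor of two of the optimum in any metric.
For points in $\mathbb{R}^m$ it reads about $nmk$ coordinate
differences. When $m$ is large this is often wasteful, since a few
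random coordinates may already show that a point is not the farthest.

Jali, Karamchandani and Moharir \cite{JKM} turned this observation into
an algorithm, DS-UCB, which keeps a confidence interval for each
point-to-center distance and refines one interval at a time. Their main
guarantee \cite[Theorem~2]{JKM} states that, with probability at least
$1-\delta$, DS-UCB returns a $2$-approximation within an
instance-dependent query budget. Our goal is to prove this guarantee in
full with as little machinery as possible.

\section{Our contributions}
We simplify each of the three parts of the existing proof.

\textit{(a)} The argument in \cite{JKM} gives two conditions under which
a pair is no longer queried, derives a budget from each, and then
combines the budgets within and across stages. We use one chain of
inequalities, \eqref{eq:chain}, at one moment: the last round in which
the pair is queried. The same chain shows that the algorithm halts,
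which is left implicit in \cite{JKM}.

\textit{(b)} To pass from a gap to a number of samples, \cite{JKM}
invokes an inversion result \cite[Fact~6]{LeJeune}. We exponentiate the
inequality in question and cancel a common factor; see
\eqref{eq:cancel}. As a by-product, the terms $\log(n^2/\delta)$ and
$\log\log(1/\mathrm{gap})$ are added, where in \cite{JKM} they are
multiplied.

\textit{(c)} For the validity of the intervals, \cite{JKM} invokes the
finely tuned iterated-logarithm inequality of \cite[Lemma~7]{KCG}. The
radius of DS-UCB is wide enough that it suffices to apply Hoeffding's
maximal inequality once for each power of two.

No lemma of \cite{JKM}, \cite{LeJeune} or \cite{KCG} is used.

\section{Related Work}
The only earlier analysis of DS-UCB that we know of is the one in
\cite{JKM}. It builds on the nearest neighbor algorithm of LeJeune,
Baraniuk and Heckel \cite{LeJeune}, which has the same form of radius
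and also computes a distance exactly after $m$ samples. The lower bound
and the additive-noise model of \cite{JKM} are separate topics and are
not treated here.

A stage of the greedy algorithm is a maximin bandit problem in the sense
of \cite{GKK}. The work closest to our argument is that of Kaufmann and
Koolen \cite{KK} on game trees. They observe that confidence intervals
are nested along the path to an optimistically chosen leaf, and they
bound the samples of a leaf at its last draw. Huang et al.\ \cite{Huang}
use a similar containment. Our chain \eqref{eq:chain} is the depth-two
form of this idea. The algorithms of \cite{KK,Huang} compare two
contenders at the root, so their analyses need a further lemma about the
root, in addition to an iterated-logarithm inequality and its inversion.
For DS-UCB the nesting reaches the root and no such lemma is needed. The
selection rule of DS-UCB also occurs in robust optimization
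\cite{Bogunovic} and in grouped bandits \cite{WS}, where it is given an
instance-independent analysis.

The analytic devices we use are classical. Union bounds over geometric
blocks of time were used for finite-time bounds by Darling and Robbins
\cite{DR}, and are combined with Hoeffding's maximal inequality in
\cite{lilUCB,Zhao}; see \cite{Howard} for the history. Absorbing a
logarithm into a linear term is folklore, and bounds of additive form
are known for other algorithms \cite{lilUCB,KK,WS}. What we add is the
observation that the crudest versions of these devices already give the
whole theorem.

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:DS} recalls
DS-UCB and states the theorem, and Section~\ref{sec:conclusion}
concludes. The proofs are completed in the two appendices.

\section{Problem Setup}
\label{sec:setup}
Let $\cV$ consist of $n\ge2$ points $x_v\in[-1/2,1/2]^m$, and let
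$1\le k\le n$ and $\delta\in(0,1)$. Logarithms are natural and
$a\wedge b=\min\{a,b\}$. For $u,v\in\cV$ and nonempty
$\cU\subseteq\cV$, put
\[
 d_{u,v}=\frac{\|x_u-x_v\|_2^2}{m}\in[0,1],\qquad
 d_{v,\cU}=\min_{u\in\cU}d_{v,u},
\]
and let $\Delta(\cU)=\max_{v\in\cV}d_{v,\cU}$ be the bottleneck
distance. Starting from a point $s_1$, the greedy sequence is given by
\begin{equation}\label{eq:greedy}
 \cS_p=\{s_1,\dots,s_p\},\qquad
 s_{p+1}=\argmax_{v\in\cV\setminus\cS_p}d_{v,\cS_p}.
\end{equation}
As in \cite{JKM}, the maximizer is assumed to be unique for each $p<k$.

As noted in \cite{JKM}, the factor of two refers to a distance that
obeys the triangle inequality. We therefore let $\rho$ be the normalized
Euclidean metric $\sqrt d$, or $d$ itself on any dataset where $d$ is a
metric, and write $\Delta_\rho$ for the bottleneck distance measured in
$\rho$.\footnote{For squared distances in general the factor becomes
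four. This is attained by the points $-1/2,0,1/2$ with $k=1$ and
$s_1=1/2$.}

A query $(v,s,j)$ returns $|[x_v]_j-[x_s]_j|^2$. We call the pair
$(v,s)$ an \textit{arm}, and the answer for a fresh uniformly random
coordinate $j$ a \textit{sample} of that arm. The samples of an arm are
independent, lie in $[0,1]$, and have mean $d_{v,s}$. We regard an
infinite sequence of samples as drawn in advance for every arm, and
denote the average of the first $t$ by $\hat d_{v,s}(t)$.\footnote{The
displayed estimator in \cite{JKM} carries a square root, but it is
described and analyzed there as an unbiased estimator of $d_{v,s}$. We
read it as the sample mean, as in \cite{LeJeune}.}

\section{Dimension Sampling Model}
\label{sec:DS}
\subsection{DS-UCB: Algorithm}
An arm with $t$ samples has the interval $[L_{v,s},U_{v,s}]$ with
endpoints $\hat d_{v,s}(t)\pm\alpha(t)$, where
\begin{equation}\label{eq:radius}
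 \alpha(t)=2\sqrt{\frac{\log h(t)}{t}},\qquad
 h(t)=\frac{125n^2}{\delta}\log(1.12t).
\end{equation}
This is the radius analyzed in \cite{JKM}. To \textit{pull} an arm with
$t<m$ samples is to take one more sample. If $t=m$, a pull instead
queries all $m$ coordinates and sets $L_{v,s}=U_{v,s}=d_{v,s}$. The arm
is then \textit{exact}, and pulling it again does nothing.

In stage $p$ the algorithm holds a set $\cS$ of $p$ centers. The
\textit{candidates} are the points $v\notin\cS$, and each has the bounds
\[
 L_v=\min_{s\in\cS}L_{v,s},\qquad U_v=\min_{s\in\cS}U_{v,s}.
\]
Call an arm $(v,s)$ \textit{eligible} if
\[
 v\in\argmax_{w\notin\cS}U_w
 \quad\text{and}\quad
 s\in\argmin_{s'\in\cS}L_{v,s'}.
\]
Algorithm~\ref{alg} pulls eligible arms until one candidate is separated
from the rest. All intervals are carried over from one stage to the
next.

\begin{algorithm}
\small
\caption{DS-UCB \cite{JKM}}
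\label{alg}
\begin{algorithmic}[1]
\STATE Choose $s_1\in\cV$ uniformly at random; $\cS\leftarrow\{s_1\}$
\WHILE{$|\cS|<k$}
\STATE Sample once each arm from a candidate to the newest center
\WHILE{no candidate $v$ has $L_v>U_w$ for all candidates $w\ne v$}
\STATE Pull an eligible arm
\ENDWHILE
\STATE Add to $\cS$ the candidate $v$ that ended the loop
\ENDWHILE
\STATE \textbf{Return} $\cS$
\end{algorithmic}
\end{algorithm}

No rule for ties is given in \cite{JKM}. We prefer an eligible arm that
is not exact whenever there is one. This convention is used only to
prove halting.

\subsection{DS-UCB: Correctness and Query Complexity}
Probability enters the analysis only through the following lemma, which
is proved in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem}
Let $\cE$ be the event that $|\hat d_{v,s}(t)-d_{v,s}|\le\alpha(t)$ for
all $v,s\in\cV$ and all $t\ge1$. Then $\mathbb{P}(\cE)\ge1-\delta$.
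\end{lemma}

On $\cE$ every interval contains its distance. Taking minima over the
centers gives
\begin{equation}\label{eq:valid}
 L_v\le d_{v,\cS}\le U_v
\end{equation}
for every candidate. If $v$ ends a stage, then
$d_{v,\cS}\ge L_v>U_w\ge d_{w,\cS}$ for all other candidates $w$, so $v$
is the greedy choice. By induction, on $\cE$ we have $\cS=\cS_p$
throughout stage $p$.

The query bound is expressed through the gaps of \cite{JKM}. For
$v\notin\cS_p$ and $s\in\cS_p$, these are
\[
 m^p_{v,s}=\max\{d_{v,s}-d_{v,\cS_p},\ \Delta(\cS_p)-d_{v,s}\}\in[0,1].
\]
Define $Q(0)=2m$ and, for $0<g\le1$,
\[
 Q(g)=\left[\frac{64}{g^2}
 \log\left(\frac{1125n^2}{\delta}\cdot2\log\frac2g\right)\right]
 \wedge 2m .
\]

\begin{theorem}\label{thm}
With probability at least $1-\delta$, DS-UCB halts and returns the
greedy set $\cS_k$, which satisfies
$\Delta_\rho(\cS_k)\le2\min_{|\cU|=k}\Delta_\rho(\cU)$, and the number
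$T$ of its queries satisfies
\begin{align}
 T\le{}&\sum_{v\notin\cS_k}\sum_{i=1}^{k-1}
        \max_{i\le p<k}Q(m^p_{v,s_i})\nonumber\\
      &+\sum_{i=2}^{k}\sum_{j=1}^{i-1}
        \max_{j\le p<i}Q(m^p_{s_i,s_j}).\label{eq:T}
\end{align}
Moreover, for $0<g\le1$ and $c=1280$,
\begin{equation}\label{eq:product}
 Q(g)\le\frac{c\log(n^2/\delta)\log[2\log(2/g)]}{g^2}\wedge2m .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:thm}. Substituting \eqref{eq:product}
into \eqref{eq:T} gives exactly the bound of \cite[Theorem~2]{JKM}, in
which a zero gap contributes $2m$ and the term $i=k$ of the first sum is
empty.

\textit{Remark.} The query bound and the correctness of every chosen
center hold for arbitrary tie-breaking, but halting does need some
convention. Take $m=1$, $k=3$, the points $0,1/2,\pm1/3$, and $s_1=0$.
Stage~1 makes all its arms exact and selects $1/2$. In stage~2 both
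candidates have $U_v=1/9$, and a rule that always favors $-1/3$ ends up
pulling an exact arm forever. Uniformly random tie-breaking is a valid
alternative to our convention. Indeed, the proof shows that a non-exact
arm is eligible in every round, so almost surely one is eventually
pulled.

\section{Conclusion}
\label{sec:conclusion}
The guarantee for DS-UCB follows from one property of its selection
rule: the interval being refined contains the true distance of the arm,
the distance from the candidate to the centers, and the bottleneck
distance. A narrow interval is therefore refined only if its gap is
small, and a stage is over once all eligible intervals are points. Both
results imported by the original proof can be replaced by a few lines of
direct calculation, at no loss in the bound.

\appendices
\section{Proof of Lemma~\ref{lem}}
\label{app:lemma}
We use Hoeffding's inequality in its maximal form.

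\textbf{Fact.} (\cite{Hoeffding}, Theorem 1 and (2.17)) \textit{Let
$X_1,\dots,X_M$ be independent with values in $[0,1]$, and let
$Z_t=\sum_{i\le t}(X_i-\mathbb{E}X_i)$. For every $a>0$,}
\[
 \mathbb{P}\Big(\max_{t\le M}|Z_t|\ge a\Big)\le2e^{-2a^2/M}.
\]

Fix an arm, put $Z_t=t(\hat d_{v,s}(t)-d_{v,s})$, and let $N=2^j$ with
$j\ge0$. The function $t\alpha(t)$ is increasing, so a violation
$|Z_t|>t\alpha(t)$ with $N\le t<2N$ forces
$\max_{t\le2N}|Z_t|\ge N\alpha(N)$. By the Fact, this has probability at
most $2e^{-N\alpha(N)^2}=2h(N)^{-4}$. Both $\log1.12$ and $\log2$ exceed
$1/10$, so $h(2^j)\ge12(j+1)n^2/\delta$. Summing over the arms and over
$j$,
\[
 \mathbb{P}(\cE^c)\le
 2n^2\Big(\frac{\delta}{12n^2}\Big)^4\sum_{j\ge0}\frac1{(j+1)^4}
 <\delta. \tag*{$\blacksquare$}
\]

\section{Proof of Theorem~\ref{thm}}
\label{app:thm}
Assume that $\cE$ occurs. We saw in Section~\ref{sec:DS} that the
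centers chosen are then the greedy ones. Whenever $(v,s)$ is eligible in
stage $p$,
\begin{equation}\label{eq:chain}
\begin{split}
 L_{v,s}=L_v&\le d_{v,\cS_p}\le\Delta(\cS_p)\\
            &\le U_{s_{p+1}}\le U_v\le U_{v,s}.
\end{split}
\end{equation}
The six relations follow, in order, from the choice of $s$,
\eqref{eq:valid} for $v$, the definition of $\Delta$, \eqref{eq:valid}
for $s_{p+1}$, the choice of $v$, and the definition of $U_v$.

\textbf{Queries.} Fix an arm $(v,s)$ that is sampled during the run. If
it is never pulled, it costs one query, and $Q\ge1$. Otherwise consider
the last pull that queries it. Say this happens in stage $p$, when the
arm has $t\le m$ samples. The cost of the arm over the entire run is
$t+1$ if $t<m$ and $2m$ if $t=m$, so it is at most $2t\le2m$.

Just before this pull, the interval of the arm has length $2\alpha(t)$.
It contains $d_{v,s}$ and, by \eqref{eq:chain}, both $d_{v,\cS_p}$ and
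$\Delta(\cS_p)$. Hence $g:=m^p_{v,s}\le2\alpha(t)$. If $g>0$, put
$x=tg^2/32$ and $\Lambda=2\log(2/g)>1$. By \eqref{eq:radius}, the
inequality $g\le2\alpha(t)$ says that $e^{2x}\le h(t)$. Therefore
\begin{equation}\label{eq:cancel}
 e^{2x}\le\frac{125n^2}{\delta}\big(\Lambda+\log(8.96x)\big)
       \le\frac{1125n^2}{\delta}\,\Lambda e^{x},
\end{equation}
because $\Lambda+\log(8.96x)\le\Lambda+9x\le9\Lambda e^x$. Cancelling
$e^x$ gives $x\le\log(1125n^2\Lambda/\delta)$. Since $2t=64x/g^2$ and
$2t\le2m$, the arm costs at most $Q(g)$. This also holds for $g=0$, as
$Q(0)=2m$.

An arm $(v,s_i)$ with $v\notin\cS_k$ is present only in the stages
$i\le p<k$, and an arm $(s_i,s_j)$ only in the stages $j\le p<i$.
Summing over the arms gives \eqref{eq:T}.

\textbf{Halting.} Suppose that all eligible arms are exact. Then
\eqref{eq:chain} consists of equalities for every maximizer $v$ of
$U_v$. In particular $d_{v,\cS_p}=\Delta(\cS_p)$, so by uniqueness in
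\eqref{eq:greedy} the only maximizer is $v=s_{p+1}$. Thus $L_v=U_v>U_w$
for all other candidates $w$, and the stage is over. Consequently every
round of the inner loop has a non-exact eligible arm and makes a query.
As no arm receives more than $2m$ queries, the algorithm halts.

\textbf{Approximation.} We include the argument of \cite{Gonzalez}. Let
$s_{k+1}$ be a point farthest from $\cS_k$. For $i\le p\le k$ we have
$\rho(s_{p+1},s_i)\ge\Delta_\rho(\cS_p)\ge\Delta_\rho(\cS_k)$. If
$|\cU|=k$, two of $s_1,\dots,s_{k+1}$ share a nearest point in $\cU$,
and so are within $2\Delta_\rho(\cU)$ of each other. Hence
$\Delta_\rho(\cS_k)\le2\Delta_\rho(\cU)$.

\textbf{The constant.} Let $A=\log(n^2/\delta)>1.38$ and
$B=\log[2\log(2/g)]>0.32$. Since $\log1125<7.1$,
\[
 \frac{A+B+\log1125}{AB}
 <\frac1{0.32}+\frac1{1.38}+\frac{7.1}{1.38\cdot0.32}<20 .
\]
This gives \eqref{eq:product} with $c=64\cdot20$.
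\hfill$\blacksquare$

\end{document}
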